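\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,algpseudocode,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\far}{\mathrm{far}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{\bf Implicit Weights of Regression Adjustment with Recursive Network Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression adjustment with recursively generated covariates estimates the Global Average Treatment Effect (GATE) by fitting a linear model to network features and extrapolating to global treatment and control. In this work we ask whose effects this procedure averages when units respond differently to treatment. For features obtained by $T$ rounds of neighbor averaging in a balanced Bernoulli experiment, we find a dichotomy on random networks with given degrees. If the degrees are equal, every unit has weight one at every depth. If they are unequal, with minimum $d\ge3$ and maximum at most $d^3/4$, the estimator is inconsistent even in the absence of interference. Its worst-case bias then comes within a polynomial factor of the Cauchy--Schwarz bound for infinitely many $T$, and so reaches $(d-1)^{T/2-o(T)}$. Selecting features by LASSO does not remove the problem. We then give a correction that tolerates arbitrary heterogeneous interference within a fixed radius. When the linear model is right, it increases the variance on these networks by a factor bounded independently of $T$.
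\end{abstract}

\section{Introduction}
When experimental units are connected by a network, comparing treated and control units need not reveal the effect of treating everyone. Regression adjustment closes this gap by extrapolation. Chin (2019) regresses the outcomes in each arm on features of the assignment, such as the fraction of treated neighbors, and evaluates the fits under global treatment and global control. Han and Ugander (2023) avoid choosing the features by hand. They generate them with the ReFeX recursion (Henderson et al., 2011), which repeatedly aggregates over neighbors, and select among them by LASSO. Their consistency theorem assumes that outcomes are linear in the features, with coefficients common to all units. For pre-treatment covariates no such assumption is needed (Lin, 2013). One might hope that recursive covariates are similarly safe, so that unnecessary rounds of recursion cost only variance.

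Regressions are known to reweight heterogeneous effects (Aronow and Samii, 2016; Chattopadhyay and Zubizarreta, 2023), sometimes negatively (de Chaisemartin and D'Haultf\oe uille, 2020), and erratically when high-order polynomials are extrapolated (Gelman and Imbens, 2019). Two earlier results on networks are closest to ours. Borusyak and Hull (2023) show that an exposure built from random shocks is confounded when its expectation varies across units, and they recenter it. Leung (2024) exhibits sign reversals of exposure contrasts and rules them out by restricting interference or the dependence between assignments. The reversals below concern a different estimator, and occur with independent assignments and no interference. A separate literature adds covariates to estimators that are already valid by design (Gao and Ding, 2023; Lu et al., 2024; Yu et al., 2026). We know of no earlier result on how the bias of the extrapolating estimator depends on the depth of the recursion.

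In this article we show that, on irregular random networks, this bias is essentially as large as it can be, and that it can be removed at a bounded cost in variance. We first describe the estimator and its implicit weights, and compute them exactly in one example. We then state the dichotomy for random networks and its consequence for feature selection. Finally we present the correction and close with a discussion. All proofs are in Appendix~\ref{app}.

\section{Setup}
Consider $n$ units on a simple undirected graph $G_n$ with adjacency matrix $A$ and degrees $d_i$. Let $P_{ij}=A_{ij}/d_i$, and let $\mathcal N_R(i)$ be the set of units within distance $R$ of $i$, including $i$. Treatments $W_i$ are independent Bernoulli$(1/2)$ variables, as in the simulations of Han and Ugander (2023), and $Z_i=2W_i-1$.

\begin{assumption}[Local convergence]\label{as:local}
All degrees lie between $1$ and a constant $\Delta$. For each fixed radius, the neighborhood of a uniformly chosen unit of $G_n$ converges in distribution to that of the root $o$ of a connected, almost surely infinite random graph.
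\end{assumption}

This assumption holds throughout, and expectations involving $o$ refer to the limit. When $G_n$ is random we condition on it. The limit obeys the mass transport principle (Aldous and Lyons, 2007): $\E\sum_jF(o,j)=\E\sum_jF(j,o)$ for every nonnegative isomorphism-invariant $F$.

Potential outcomes are $Y_i(w)=y(i,w)+\epsilon_i$, where the $\epsilon_i$ are i.i.d.\ with mean zero and variance $\sigma^2$, independent of $W$. Unless stated otherwise, $y$ is \emph{local}: it depends only on the graph and the treatments within a fixed distance of $i$. The GATE is
\[
\tau_n=\frac1n\sum_{i=1}^n\{y(i,\mathbf 1)-y(i,\mathbf 0)\}\longrightarrow \tau=\E[y(o,\mathbf 1)-y(o,\mathbf 0)].
\]

We take the fraction of treated neighbors as base feature and the mean as aggregation function, as in Example~2 of Han and Ugander (2023). To depth $T$, the recursion produces $PW,P^2W,\dots,P^TW$. In each arm we regress $Y$ on these features and an intercept by least squares. The estimator $\hat\tau_T$ is the treated fit at $w=\mathbf 1$ minus the control fit at $w=\mathbf 0$.

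\begin{definition}[Outcome models]
The model is \emph{additive} if $y(i,w)=\alpha_i+\sum_jH_{ij}w_j$, and has \emph{no interference} if $y(i,w)=\alpha_i+\theta_iw_i$. It is \emph{shared} if $y(i,w)=\alpha^{(w_i)}+[h_{w_i}(P)w]_i$ for constants $\alpha^{(0)},\alpha^{(1)}$ and polynomials $h_0,h_1$ of degree at most $T$.
\end{definition}

The shared model is the case in which the regression is correctly specified.

\section{Implicit weights}
For a polynomial $h$ write $h_{ij}=h(P)_{ij}$, and define
\[
\langle f,h\rangle=\E\sum_jf_{oj}h_{oj},\qquad \|h\|^2=\langle h,h\rangle .
\]
This form is positive definite, because a polynomial of degree $k$ has nonzero entries at distance $k$. There is therefore a unique polynomial $K_T$ of degree at most $T$ with $\langle K_T,h\rangle=h(1)$ whenever $\deg h\le T$. Put
\[
V_T=\|K_T\|^2=\max_{\deg h\le T}\frac{h(1)^2}{\|h\|^2},\qquad \omega_T=K_T(P)_{oo}.
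\]
Taking $h=1$ shows that $\E\,\omega_T=1$ and $V_T\ge 1$.

\begin{proposition}\label{prop:weights}
Fix $T$ and let $n\to\infty$. In an additive model, $\hat\tau_T\to\E\sum_jK_T(P)_{oj}H_{oj}$ in probability. In particular, with no interference, $\hat\tau_T\to\E[\omega_T\theta_o]$. In a shared model, $\sqrt n(\hat\tau_T-\tau_n)\Rightarrow N(0,4\sigma^2V_T)$.
\end{proposition}

Thus $\omega_T$ is the weight that a unit's own effect receives, and it depends on the unit's position in the network. The largest asymptotic bias over models with no interference is
\[
\B_T=\{\E(\omega_T-1)^2\}^{1/2}\ \text{ subject to }\E\theta_o^2\le1,\qquad
\B_T^\infty=\E|\omega_T-1|\ \text{ subject to }|\theta_o|\le1 .
\]
Both are attained, since $\omega_T$ is local. Since $\E\omega_T^2\le\|K_T\|^2$, we always have
\begin{equation}\label{eq:CS}
\B_T^\infty\le \B_T\le\sqrt{V_T}.
\end{equation}

The weights vary because the recursion returns to its starting point. The feature $(P^kW)_i$ contains the term $P^k_{ii}W_i$. Among treated units, it therefore carries information about the return probability $P^k_{ii}$. If that probability predicts the outcome, the regression treats the association as a spillover and extrapolates it. At depth two this is confounding of the kind described by Borusyak and Hull (2023). The next example shows what further recursion does to it.

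\begin{example}[Two degrees]\label{ex:bireg}
Let $G_n$ be bipartite and locally tree-like, with degree $a$ on one side and degree $b>a\ge3$ on the other. Let $y(i,w)=w_i\one\{d_i=a\}$. There is no interference, nobody is harmed, and $\tau=b/(a+b)$. For $T=2m$ or $T=2m+1$,
\begin{equation}\label{eq:bireg}
\hat\tau_T\longrightarrow\frac12+\frac{(b-a)(1-b)^m}{2(a+b\lambda^m)},\qquad \lambda=\frac{b-1}{a-1}.
\end{equation}
The second term alternates in sign and grows like $(a-1)^m$. For $(a,b)=(10,20)$ the GATE is $2/3$, while the limits at depths $2$, $4$ and $6$ are about $-1.32$, $18.7$ and $-173$.
\end{example}

\section{Bias under recursion}
\subsection{Random networks}
Let $G_n$ be uniformly distributed over simple graphs with prescribed degrees in $[d,\Delta]$, whose frequencies converge to a law $\pi$ with $\pi_d>0$. The local limit is a Galton--Watson tree (van der Hofstad, 2024, Chapter~4). The root has degree drawn from $\pi$. Every other vertex independently has degree distributed as $D$, where $\mathbb P(D=k)\propto k\pi_k$.

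\begin{theorem}\label{thm:main}
Suppose that $d\ge3$ and $\Delta\le d^3/4$. There are constants $c,C>0$, depending only on $\pi$ and $\Delta$, such that $V_T\ge c(d-1)^T$ for all $T$ and the following hold.
\begin{enumerate}
\item[(i)] If $\pi_d=1$, then $K_T(P)_{oj}=1$ for all $j\in\mathcal N_T(o)$. Hence $\B_T=0$, and $\hat\tau_T$ is consistent in every additive model whose interference extends at most $T$ hops.
\item[(ii)] If $\pi_d<1$, then for every $T\ge2$,
\[
\B_T^\infty\ge c\,\kappa^{\lfloor T/2\rfloor}>0,\qquad \kappa=d^2\,\E\big[\sqrt{D-1}/D^2\big].
\]
\item[(iii)] If $\pi_d<1$, then for infinitely many $T$,
\[
T^{-C}\sqrt{V_T}\le \B_T\le\sqrt{V_T}.
\]
\end{enumerate}
\end{theorem}

Part (ii) concerns bounded effects and every depth. The constant $\kappa$ exceeds one whenever $d^2\sqrt{\Delta-1}>\Delta^2$, for instance when the degrees range from $10$ to $20$. In that case the nonnegative effects $\theta_o=\one\{\omega_T<0\}$ give a limit of at most $1-\B_T^\infty/2$, which tends to $-\infty$ exponentially fast.

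Part (iii) holds whatever the value of $\kappa$, and however small the share of units with degree above $d$. It says that the crude bound \eqref{eq:CS} is sharp up to a polynomial factor. By Proposition~\ref{prop:weights}, $\sqrt{V_T}$ is also the factor by which the features inflate the standard error. At these depths the same exponential factor appears in the bias, where a larger sample does not reduce it.

The proof of (iii) has two ingredients. First, long returns of the random walk come from rare regions in which every degree equals $d$. This makes the mean of $P^t_{oo}$ far smaller than $(\E P^{2t}_{oo})^{1/2}$ for infinitely many $t$. Second, a closed walk on a tree can always be cut into two closed walks of comparable length. This makes the root mean square of $P^t_{oo}$ nearly as large as $(\E P^{2t}_{oo})^{1/2}$. We show that polynomials of low degree cannot account for so much dispersion, so it must appear in the weights at large depth.

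\subsection{Feature selection}
ReFeX-LASSO adds features one depth at a time, and stops when the LASSO selects nothing new. Its variant post-ReFeX-LASSO runs one LASSO on all the features (Han and Ugander, 2023, Algorithms 1 and 2). Both select by a regression pooled over the arms, and then refit each arm by least squares. With exactly no interference, the sequential version may stop at its first step. This protection is fragile.

\begin{proposition}\label{prop:lasso}
In the setting of Theorem~\ref{thm:main}, let $\pi_d<1$ and fix $T$. Run either algorithm with candidates up to $P^TW$, with the squared loss normalized by $n$ and penalties tending to zero in probability. Every model with no interference has arbitrarily small additive perturbations, with $H_{ij}=0$ for $\dist(i,j)>1$, under which the algorithm selects all $T$ features with probability tending to one.
\end{proposition}

For these models both algorithms return $\hat\tau_T$ with probability tending to one. Their asymptotic bias therefore comes arbitrarily close to $\B_T$, or to $\B_T^\infty$ for bounded effects, under arbitrarily weak one-hop interference.

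\section{Correcting the weights}
One could avoid this bias by discarding the deep features, but they are needed when spillovers do travel far. We instead seek an estimator that allows any response to treatments within $R$ hops, and uses the shared model only beyond that radius.

Fix $0\le R<T$ and write $h^{\far}_{ij}=h_{ij}\one\{\dist(i,j)>R\}$. Algorithm~\ref{alg} adds a weighted average of residuals to $\hat\tau_T$. It combines familiar devices: augmentation (Robins et al., 1994), inverse probability weighting of neighborhood exposures (Aronow and Samii, 2017), and recentering (Borusyak and Hull, 2023). What is new is the bound on its cost in part (iii) below.

\begin{algorithm}[ht]
\caption{Corrected recursive adjustment}\label{alg}
\begin{algorithmic}[1]
\Require Graph $G_n$, assignment $W$, outcomes $Y$, depth $T$, radius $R$.
\Ensure An estimate $\tilde\tau_T$ of the GATE.
\State Fit the two regressions. Record $\hat\tau_T$ and each unit's fitted value $\hat Y_i$.
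\State Find $L\in\operatorname{span}\{x^{R+1},\dots,x^T\}$ with $\sum_{i,j}L^{\far}_{ij}h^{\far}_{ij}=\sum_{i,j}h^{\far}_{ij}$ for all $h$ in that span.
\State Set $\gamma_i=2^{|\mathcal N_R(i)|-1}\one\{W\text{ is constant on }\mathcal N_R(i)\}+\sum_jL^{\far}_{ij}Z_iZ_j$.
\State Return $\tilde\tau_T=\hat\tau_T+\frac2n\sum_iZ_i\gamma_i(Y_i-\hat Y_i)$.
\end{algorithmic}
\end{algorithm}

We call the graphs \emph{expanders} if there is a constant $C_0$ such that, for all $n$ and all $g\in\mathbb R^n$ with mean $\bar g$,
\begin{equation}\label{eq:poincare}
\sum_i(g_i-\bar g)^2\le C_0\sum_{i\sim j}(g_i-g_j)^2 .
\end{equation}
A random graph with prescribed bounded degrees, all at least three, has edge expansion bounded away from zero with probability tending to one (Benjamini et al., 2014, Lemma~5.3). By Cheeger's inequality, the networks of Theorem~\ref{thm:main} are therefore expanders.

\begin{theorem}\label{thm:fix}
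Fix $0\le R<T$ and let $n\to\infty$.
\begin{enumerate}
\item[(i)] Let $y(i,w)=g_i(w)+[h_{w_i}(P)w]_i$, where $h_0,h_1$ have degree at most $T$. Suppose that the functions $g_i$ are uniformly bounded and depend only on the treatments in $\mathcal N_R(i)$, but are otherwise arbitrary. Then $\tilde\tau_T-\tau_n=O_{\mathbb P}(n^{-1/2})$.
\item[(ii)] In a shared model, $\sqrt n(\tilde\tau_T-\tau_n)\Rightarrow N(0,4\sigma^2\tilde V_T)$, where $\tilde V_T$ is given by \eqref{eq:Vtilde}.
\item[(iii)] If the $G_n$ are expanders with minimum degree at least three and their limit is a tree, then $\tilde V_T\le CV_T$ for all $T>R$. The constant $C$ depends only on $R$, $\Delta$ and $C_0$.
\end{enumerate}
\end{theorem}

The constant $C$ grows quickly with $R$, so the method is intended for small radii. Already $R=0$, for which the first term of $\gamma_i$ equals one, removes all the bias in Theorem~\ref{thm:main} and Example~\ref{ex:bireg}. On the random networks above, accepting that exponential bias saves at most a constant factor in variance under the shared model.

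\section{Discussion}
We have shown that regression on recursive means is free of bias from additive heterogeneity on random regular networks, and that this property fails under any irregularity covered by Theorem~\ref{thm:main}. The failure worsens with depth and survives feature selection. It requires effects that are related to network position, since heterogeneity independent of the network averages out.

Several questions remain. First, we prove the sharp bound of Theorem~\ref{thm:main}(iii) for infinitely many depths and for effects with bounded second moment. We do not know whether it holds at every depth, or for bounded effects. Second, our results let $n$ grow with $T$ fixed, and they cover a balanced design with one base feature and mean aggregation. The variance aggregator and other designs need further arguments. Third, the condition $\Delta\le d^3/4$ enters only in Lemma~\ref{lem:growth} and may be unnecessary. Networks with leaves are not covered by Theorem~\ref{thm:main}.

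\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aldous, D. and Lyons, R. (2007). Processes on unimodular random networks. \emph{Electron. J. Probab.} 12.

Aronow, P. M. and Samii, C. (2016). Does regression produce representative estimates of causal effects? \emph{Amer. J. Polit. Sci.} 60.

Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Ann. Appl. Stat.} 11.

Benjamini, I., Kozma, G. and Wormald, N. (2014). The mixing time of the giant component of a random graph. \emph{Random Structures Algorithms} 45.

Borusyak, K. and Hull, P. (2023). Nonrandom exposure to exogenous shocks. \emph{Econometrica} 91.

Chattopadhyay, A. and Zubizarreta, J. R. (2023). On the implied weights of linear regression for causal inference. \emph{Biometrika} 110.

Chin, A. (2019). Regression adjustments for estimating the global treatment effect in experiments with interference. \emph{J. Causal Inference} 7.

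de Chaisemartin, C. and D'Haultf\oe uille, X. (2020). Two-way fixed effects estimators with heterogeneous treatment effects. \emph{Amer. Econ. Rev.} 110.

Eisenstat, S. C., Elman, H. C. and Schultz, M. H. (1983). Variational iterative methods for nonsymmetric systems of linear equations. \emph{SIAM J. Numer. Anal.} 20.

Fiol, M. A. and Garriga, E. (1997). From local adjacency polynomials to locally pseudo-distance-regular graphs. \emph{J. Combin. Theory Ser. B} 71.

Gao, M. and Ding, P. (2023). Causal inference in network experiments: regression-based analysis and design-based properties. arXiv:2309.07476.

Gelman, A. and Imbens, G. (2019). Why high-order polynomials should not be used in regression discontinuity designs. \emph{J. Bus. Econom. Statist.} 37.

Han, K. and Ugander, J. (2023). Model-based regression adjustment with model-free covariates for network interference. arXiv:2302.04997.

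Henderson, K. et al. (2011). It's who you know: graph mining using recursive structural features. \emph{Proc. KDD}.

Hoecker-Escuti, F. and Schumacher, C. (2014). The Anderson model on the Bethe lattice: Lifshitz tails. Preprint.

Kesten, H. (1959). Symmetric random walks on groups. \emph{Trans. Amer. Math. Soc.} 92.

Leung, M. P. (2024). Identifying treatment and spillover effects using exposure contrasts. arXiv:2403.08183.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. \emph{Ann. Appl. Stat.} 7.

Lu, X., Wang, Y. and Zhang, Z. (2024). Adjusting auxiliary variables under approximate neighborhood interference. arXiv:2411.19789.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.

van der Hofstad, R. (2024). \emph{Random Graphs and Complex Networks, Volume 2}. Cambridge University Press.

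Yu, H., Zhao, A. and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.
\par}

\appendix
\section{Proofs}\label{app}
We use the following law of large numbers without further comment. Suppose that the $g_i$ are uniformly bounded and depend only on treatments within a fixed distance of $i$. As degrees are bounded, $n^{-1}\sum_ig_i$ and $n^{-1}\sum_ig_i\epsilon_i$ have variance $O(1/n)$. If $g$ is local, the mean of $n^{-1}\sum_ig_i$ converges to $\E g_o$ by Assumption~\ref{as:local}.

\subsection{The weights}
\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Put $X_i(h)=\sum_jh_{ij}Z_iZ_j$. In arm $z\in\{0,1\}$ we have $X_i(1)=1$ and $X_i(x^k)=(2z-1)\{2(P^kW)_i-1\}$. The regression in that arm therefore fits $X_i(\hat h_z)$ for a polynomial $\hat h_z$ of degree at most $T$. At a constant assignment $X_i(h)=h(1)$, so $\hat\tau_T=\hat h_1(1)-\hat h_0(1)$.

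Given $W_i$, the variables $Z_iZ_j$ with $j\ne i$ are independent uniform signs. Hence
\[
\frac2n\sum_{i:W_i=z}X_i(f)X_i(h)\to\langle f,h\rangle .
\]
By the normal equations, $\hat h_z$ converges to the polynomial $h_z^*$ satisfying $\langle h_z^*,h\rangle=\E[y(o,W)X_o(h)\mid W_o=z]$ for all $h$ of degree at most $T$. Taking $h=K_T$ gives
\[
\hat\tau_T\to h_1^*(1)-h_0^*(1)=2\,\E\Big[y(o,W)\sum_jK_T(P)_{oj}Z_j\Big].
\]
The additive formula follows from $\E[W_lZ_j]=\one\{l=j\}/2$.

In a shared model, $y(i,W)=X_i(f_{W_i})$ for polynomials $f_0,f_1$ of degree at most $T$. Then
\[
\hat\tau_T-\tau_n=\frac2n\sum_iZ_iX_i(K_T)\epsilon_i+o_{\mathbb P}(n^{-1/2}).
\]
The $X_i(K_T)$ are bounded and their mean square tends to $V_T$. The central limit theorem, applied conditionally on $W$, completes the proof.
\end{proof}

On a tree, even polynomials in $P$ have entries only at even distances, and odd polynomials only at odd distances. They are therefore orthogonal. Let $K_T^e$ be the even part of $K_T$. It represents evaluation at $1$ on even polynomials of degree at most $T$, and $\omega_T=K_T^e(P)_{oo}$.

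\begin{proof}[Proof of \eqref{eq:bireg}]
Put $s=(b-a)/(a+b)$. The root has degree $a$ with probability $(1+s)/2$. For even $h$, let $\mu_a(h)$ and $\mu_b(h)$ be the diagonal entries of $h(P)$ at vertices of the two degrees. Shifting a closed walk of positive length by one step changes the degree of its starting point, so mass transport gives
\[
(1+s)\mu_a(h)=(1-s)\mu_b(h)+2s\,h(0).
\]
Even powers of $P$ are symmetric on this tree. Hence, for even $f$ and $h$,
\[
\langle f,h\rangle=(1-s)\mu_b(fh)+sf(0)h(0).
\]
Write $K=K_T^e$. Since $\langle K,1\rangle=1$, the limit of $\hat\tau_T$ is $\frac{1+s}2\mu_a(K)=\{1+sK(0)\}/2$.

Let $Q_u$ represent evaluation at $u$ for the inner product $\mu_b(fh)$ on even polynomials of degree at most $2m$. Then $(1-s)K=Q_1-sK(0)Q_0$, so
\[
K(0)=\frac{Q_1(0)}{1-s+sQ_0(0)} .
\]
Fix a root of degree $b$. The root's row of $P^{2k}$ depends only on distance and is positive at distance $2k$. So there is an even polynomial $\Phi_k$ of degree $2k$ whose row is the indicator of the sphere of radius $2k$. The $\Phi_k$ are orthogonal for $\mu_b$, and $\mu_b(\Phi_k^2)=\Phi_k(1)=N_k$, where $N_0=1$ and $N_k=b(a-1)^k(b-1)^{k-1}$ for $k\geq1$. The function equal to $(1-a)^{-k}$ at distance $2k$, and to zero at odd distances, is annihilated by $P$. Thus $\Phi_k(0)=N_k(1-a)^{-k}$. Summing geometric series,
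\[
Q_1(0)=\sum_{k=0}^m\Phi_k(0)=(1-b)^m,\qquad
Q_0(0)=\sum_{k=0}^m\frac{\Phi_k(0)^2}{N_k}=1+\frac{b(\lambda^m-1)}{b-a}.
\]
Substitution gives \eqref{eq:bireg}.
\end{proof}

\subsection{Random networks}
In this subsection $c$ and $C$ denote positive constants that depend only on $\pi$ and $\Delta$, and may change from line to line. Put
\[
q=d-1,\qquad \rho=2\sqrt q/d,\qquad S_{ij}=A_{ij}/\sqrt{d_id_j}.
\]
Then $h_{ij}=\sqrt{d_j/d_i}\,h(S)_{ij}$. Call a vertex \emph{heavy} if its degree exceeds $d$.

\begin{lemma}\label{lem:hardy}
Every square-summable function $f$ on the tree satisfies
\[
f^\top Sf\le\rho\sum_vf(v)^2-c\sum_{v\text{ heavy}}f(v)^2 .
\]
In particular, the spectrum of $S$ lies in $[-\rho,\rho]$.
\end{lemma}
\begin{proof}
Put $g(v)=f(v)/\sqrt{d_v}$. For a parent $u$ and its child $v$, use $2g(u)g(v)\le q^{-1/2}g(u)^2+q^{1/2}g(v)^2$. After summing over edges, the coefficient of $f(v)^2$ is at most $q^{-1/2}\{1+(q-1)/d_v\}$. This equals $\rho$ at $d_v=d$ and is strictly decreasing in $d_v$. The spectral bound follows because $S$ is symmetric with nonnegative entries.
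\end{proof}

Consequently
\begin{equation}\label{eq:norms}
\|h\|\le C\max_{[-\rho,\rho]}|h|,\qquad \|xh\|\le C\|h\| .
\end{equation}
Let $p_0,p_1,\dots$ be the orthonormal polynomials of $\langle\cdot,\cdot\rangle$, with positive leading coefficients. Then $p_k$ has the parity of $k$, and $K_T=\sum_{k\le T}p_k(1)p_k$. The next lemma shows that each even depth adds a fixed share of the variance. Its argument is the usual one against stagnation of minimal residual iterations (Eisenstat et al., 1983).

\begin{lemma}\label{lem:growth}
For all $T$, $V_T\ge cq^T$ and $p_T$ has leading coefficient at least $c(2/\rho)^T$. For even $T\ge2$, $p_T(1)^2\ge cV_T$.
\end{lemma}
\begin{proof}
Let $h(x)$ be the Chebyshev polynomial of degree $T$ evaluated at $x/\rho$. By \eqref{eq:norms}, $\|h\|\le C$. Also $h(1)=(q^{T/2}+q^{-T/2})/2$, and the leading coefficient of $h$ is at least $(2/\rho)^T/2$. This gives the first two claims, since $p_T$ maximizes the leading coefficient among polynomials of degree $T$ and unit norm.

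For any row vector $f$, symmetrizing $P^2$ and using Lemma~\ref{lem:hardy} gives
\[
\sum_{i,j}f_iP^2_{ij}f_j\le\frac{d+\Delta}{2\sqrt{d\Delta}}\sum_{i,j}|f_i|S^2_{ij}|f_j|\le\nu\sum_if_i^2,
\qquad \nu=1-\frac{(d-2)^2}{d^3}<1 .
\]
Here we used $\Delta\le d^3/4$, which gives $(d+\Delta)/(2\sqrt{d\Delta})\le(d^2+4)/(4d)$. Hence $\langle h,x^2h\rangle\le\nu\|h\|^2$ for every polynomial $h$.

Let $U_T=\|K_T^e\|^2$, the maximum of $h(1)^2/\|h\|^2$ over even $h$ of degree at most $T$. For even $T\ge2$ and $s>0$, take $h=\{1-s(1-x^2)\}K^e_{T-2}$. Then $h(1)=U_{T-2}$ and
\[
\|h\|^2\le\{1-2s(1-\nu)+Cs^2\}\,U_{T-2}.
\]
A small constant $s$ gives $U_T\ge(1+c)U_{T-2}$, so $p_T(1)^2=U_T-U_{T-2}\ge cU_T$. Finally, multiplication by $x$ maps odd polynomials of degree below $T$ to even ones of degree at most $T$, and preserves their value at $1$. By \eqref{eq:norms}, $V_T-U_T\le CU_T$.
\end{proof}

From now on assume $\pi_d<1$, so that $D$ is not constant.

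\begin{lemma}\label{lem:outer}
Let $h$ be an even polynomial of degree $2m\ge2$ with leading coefficient $\beta$, and put $\varphi=\E[\sqrt{D-1}/D^2]$. For every constant $u$, $\E|h_{oo}-u|\ge c|\beta|\varphi^m$.
\end{lemma}
\begin{proof}
Condition on the degrees at distance less than $m$ from $o$. A closed walk of length at most $2m$ that reaches a vertex $v$ at distance $m$ must go straight there and straight back. Its probability is $c_v/d_v$, where $c_v=d_o^{-1}\prod_xd_x^{-2}$, the product running over vertices $x$ strictly between $o$ and $v$. Thus $h_{oo}$ is a conditionally constant term plus $\beta\sum_vc_v/d_v$. The $d_v$ are conditionally independent copies of $D$. Symmetrization and Khintchine's inequality give
\[
\E|h_{oo}-u|\ge c|\beta|\,\E\Big(\sum_vc_v^2\Big)^{1/2}.
\]
Define $M_0=1$ and $M_l=D^{-2}(\sum_{i=1}^{D-1}M_{l-1,i}^2)^{1/2}$, with independent copies $M_{l-1,i}$ of $M_{l-1}$. Convexity of the Euclidean norm gives $\E M_l\ge\varphi\,\E M_{l-1}$. The variable $(\sum_vc_v^2)^{1/2}$ has the law of $d_o^{-1}(\sum_{i=1}^{d_o}M_{m-1,i}^2)^{1/2}$, so its mean is at least $\Delta^{-1/2}\varphi^{m-1}$.
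\end{proof}

Write $r_t(v)=P^t_{vv}=S^t_{vv}$ and $m_t=\E r_t(o)$. By the spectral theorem, both are moment sequences of probability measures on $[-\rho,\rho]$. Along even $t$ they are therefore nonincreasing and log-convex. The next lemma is a weak form of a Lifshitz tail. Much sharper tails are known for the Anderson model on a regular tree (Hoecker-Escuti and Schumacher, 2014), but a short direct argument suffices here.

\begin{lemma}\label{lem:rare}
There is $\delta>0$ such that $m_t^2\le e^{-t^\delta}m_{2t}$ for infinitely many even $t$.
\end{lemma}
\begin{proof}
Let $F(s)=-\log(m_{2s}/\rho^{2s})$ for integers $s\ge0$. This sequence is nondecreasing and concave, with $F(0)=0$.

\emph{Step 1: $F(s)=o(s)$.} For each $R$, with positive probability $\mathcal N_R(o)$ contains no heavy vertex. On this event the restriction of $S$ to $\mathcal N_R(o)$ is the same as in the $d$-regular tree. So $\liminf_sm_{2s}^{1/(2s)}$ is at least the Perron eigenvalue of that restriction. This eigenvalue tends to $\rho$ as $R\to\infty$ (Kesten, 1959).

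\emph{Step 2: long returns avoid heavy vertices.} Put $f(v)=S^s_{ov}$. The functions $f$ and $Sf$ live on opposite sides of the bipartition. Applying Lemma~\ref{lem:hardy} to $f+Sf/\rho$ gives
\[
c\sum_{v\text{ heavy}}(S^s_{ov})^2\le\rho\,r_{2s}(o)-r_{2s+2}(o)/\rho .
\]
Take expectations and use mass transport on the left. By concavity, for $s\geq 1$,
\[
\E[r_{2s}(o)\one\{o\text{ heavy}\}]\le Cm_{2s}\big(1-e^{F(s)-F(s+1)}\big)\le Cm_{2s}F(s)/s .
\]
If $\dist(o,v)=\ell\le R$, then $r_{2s}(v)\ge r_{2s+2\ell}(v)\ge\Delta^{-2R}r_{2s}(o)$. Let $\mathcal H_R$ be the event that $\mathcal N_R(o)$ contains a heavy vertex. Mass transport and $|\mathcal N_R(o)|\le\Delta^{R+1}$ give
\begin{equation}\label{eq:heavy}
\E[r_{2s}(o)\one_{\mathcal H_R}]\le\Delta^{2R}\,\E\sum_{v\in\mathcal N_R(o)}r_{2s}(v)\one\{v\text{ heavy}\}\le C\Delta^{3R}m_{2s}F(s)/s .
\end{equation}

\emph{Step 3: $F(s)\ge s^\eta$ for some $\eta\in(0,1/2]$ and all large $s$.} We may suppose $F(s)\le\sqrt s$. Take $R=\lfloor\log s/(7\log\Delta)\rfloor$. For large $s$, the right side of \eqref{eq:heavy} is at most $m_{2s}/2$. There are at least $2^R$ vertices at distance $R$ from $o$, so
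\[
m_{2s}/2\le\rho^{2s}\,\mathbb P(\mathcal H_R^c)\le\rho^{2s}\,\mathbb P(D=d)^{2^R}.
\]
Thus $F(s)\ge c2^R-\log2$, which proves the claim.

\emph{Step 4.} Suppose that $2F(s)-F(2s)<s^{\eta/2}$ for all large $s$. Then
\[
\frac{F(s)}s-\frac{F(2s)}{2s}<s^{\eta/2-1}.
\]
Summing this along $s,2s,4s,\dots$ and using Step~1 gives $F(s)\le Cs^{\eta/2}$, contrary to Step~3. Hence $\log(m_{4s}/m_{2s}^2)=2F(s)-F(2s)\ge s^{\eta/2}$ infinitely often. Take $t=2s$ and $\delta=\eta/4$.
\end{proof}

\begin{lemma}\label{lem:loop}
For every even $t\ge4$, $\E\,r_t(o)^2\ge m_{2t}/(2t)^3$.
\end{lemma}
\begin{proof}
Put $N=2t$ and consider a closed walk $v_0,\dots,v_N=v_0$, with indices modulo $N$. Among pairs $(s,\ell)$ with $v_s=v_{s+\ell}$ and $N/3\le\ell\le N$, choose one with $\ell$ minimal. Suppose that $\ell>2N/3$. If the walk visits $v_s$ strictly between these two times, one of the two resulting pieces contradicts minimality. Otherwise, because the graph is a tree, $v_{s+1}=v_{s+\ell-1}$. Since $\ell-2\ge N/3$, this also contradicts minimality. Hence $\ell\le2N/3$. Passing to the complementary arc if necessary, we have $v_s=v_{s+\ell}$ for some $s$ and some even $\ell\in[N/3,N/2]$.

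The probability $\prod_{i<N}d_{v_i}^{-1}$ of a closed walk is invariant under cyclic shifts. A union bound over $s$ and $\ell$, followed by mass transport from $v_0$ to $v_s$, gives
\[
m_N\le N\sum_{\substack{N/3\le\ell\le N/2\\ \ell\text{ even}}}\E[r_\ell(o)\,r_{N-\ell}(o)].
\]
Put $u=\ell/t\in[2/3,1]$. Log-convexity gives $r_\ell\le r_t^{u}$ and $r_{N-\ell}\le r_t^{u}r_N^{1-u}$. Let $\zeta=\E r_t(o)^2/m_N$, which is at most one. By H\"older's inequality each summand is at most $\zeta^um_N\le\zeta^{2/3}m_N$. Therefore $1\le N^2\zeta^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound on $V_T$ is in Lemma~\ref{lem:growth}.

(i) On a regular tree, the indicator of $\dist(i,j)\le T$ is a polynomial $K$ of degree $T$ in $P$. For $\deg h\le T$ we have $\langle K,h\rangle=\E\sum_jh_{oj}=h(1)$, so $K=K_T$. (This identity is familiar from the theory of distance-regular graphs; see Fiol and Garriga, 1997.) Consistency follows from Proposition~\ref{prop:weights}.

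(ii) Since $\omega_{2m+1}=\omega_{2m}$, we may take $T=2m$. By Lemma~\ref{lem:growth}, the leading coefficient of $K^e_T$ has absolute value at least $cq^{T/2}(2/\rho)^T=cd^T$. Now apply Lemma~\ref{lem:outer} with $u=1$.

(iii) The upper bound is \eqref{eq:CS}. For the lower bound, write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Take a large $t$ from Lemma~\ref{lem:rare} and expand $x^t=\sum_{k\le t}\beta_kp_k$, where only even $k$ occur. Then
\begin{equation}\label{eq:expand}
r_t(o)=\sum_{k\le t}\beta_k\,p_k(P)_{oo},\qquad \sum_k\beta_k^2=\E\sum_j(P^t_{oj})^2\le Cm_{2t}.
\end{equation}

We first bound the terms of low degree. Let $h$ have degree at most $k$, with coefficient $\beta$ on $x^k$. Its entries at distance $k$ have absolute value at least $|\beta|\Delta^{-k}$, so $|\beta|\le\Delta^k\|h\|$. Since $\|x^k\|\le1$, also $\|h-\beta x^k\|\le2\Delta^k\|h\|$. Iterating, the absolute values of the coefficients of $p_k$ sum to at most $e^{C(k+1)^2}$. As $P$ is stochastic,
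\[
\sum_j|p_k(P)_{oj}|\le e^{C(k+1)^2}.
\]
If $j$ is at even distance $\ell\le k$ from $o$, then $P^t_{oj}\le\Delta^\ell r_{t+\ell}(o)\le\Delta^kr_t(o)$. Therefore
\[
|\beta_k|=|\langle x^t,p_k\rangle|\le e^{C(k+1)^2}m_t .
\]
By Lemma~\ref{lem:rare}, the terms of \eqref{eq:expand} with $k\le t^{\delta/4}$ have total $L^2$ norm at most
\[
e^{Ct^{\delta/2}}m_t\le e^{Ct^{\delta/2}-t^\delta/2}\sqrt{m_{2t}}=o(t^{-3/2})\sqrt{m_{2t}} .
\]

On the other hand, Lemma~\ref{lem:loop} gives $\|r_t(o)\|_2\ge ct^{-3/2}\sqrt{m_{2t}}$. The remaining terms must therefore supply at least half of this amount. By \eqref{eq:expand} and the Cauchy--Schwarz inequality, $\sum_k|\beta_k|\le C\sqrt{t\,m_{2t}}$. So there is an even $k$ with $t^{\delta/4}<k\le t$ and
\[
\|p_k(P)_{oo}\|_2\ge ct^{-2}\ge ck^{-8/\delta}.
\]
Since $\omega_k-\omega_{k-2}=p_k(1)\,p_k(P)_{oo}$, Lemma~\ref{lem:growth} yields
\[
\B_k+\B_{k-2}\ge\|\omega_k-\omega_{k-2}\|_2\ge ck^{-8/\delta}\sqrt{V_k}.
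\]
As $V_k\ge V_{k-2}$, the claimed bound holds for $T=k$ or $T=k-2$. Finally, $k\to\infty$ as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lasso}]
We first show that a nonzero polynomial $f$ cannot have $f_{oj}=0$ almost surely for all $j\in\mathcal N_1(o)$. If the even part of $f$ is nonzero, then $f_{oo}$ is not almost surely zero. This is clear for a constant even part, and otherwise follows from Lemma~\ref{lem:outer}. If $f$ is odd, apply the same conclusion to $xf$, noting that $(xf)_{oo}=\sum_{j\sim o}f_{oj}P_{jo}$.

Now consider the pooled regression on $1,W,PW,\dots,P^tW$, for $t\le T$. The limiting Gram matrix is positive definite. With a vanishing penalty, the LASSO coefficients thus converge in probability to the population least squares coefficients. The span of the regressors consists of the constant and the vectors $h(P)Z$ with $\deg h\le t$. The latter are orthogonal to the constant and have Gram form $\langle\cdot,\cdot\rangle$. In an additive model, the population coefficient of each $P^kW$ is therefore $\E\sum_jH_{oj}f_{oj}$ for some nonzero polynomial $f$ depending on $k$ and $t$.

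By the first paragraph, each of these finitely many linear functionals is nonzero at the one-hop model $H_{ij}=f_{ij}\one\{\dist(i,j)\le1\}$. A generic small combination of these models, added to the given model, makes all the functionals nonzero. Then post-ReFeX-LASSO selects every feature with probability tending to one. By induction on $t$, so does ReFeX-LASSO.
\end{proof}

\subsection{The correction}
Write $\|h\|_{>\ell}^2=\E\sum_{j:\dist(o,j)>\ell}h_{oj}^2$, and define $\|h\|_{=\ell}$ in the same way. The following lemma says that a polynomial in $P$ whose far entries are small is close to a polynomial of low degree. The constant does not depend on its degree.

\begin{lemma}\label{lem:band}
Under the hypotheses of Theorem~\ref{thm:fix}(iii), for every polynomial $h$ there is a polynomial $f$ of degree at most $R$ with $\|h-f\|\le C\|h\|_{>R}$. The constant depends only on $R$, $\Delta$ and $C_0$.
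\end{lemma}
\begin{proof}
It suffices to find, for each $\ell\le R$ and each $h$, a constant $\beta$ with $\|h-\beta x^\ell\|_{=\ell}\le C\|h\|_{>\ell}$. Subtracting $\beta x^\ell$ leaves the entries beyond distance $\ell$ unchanged, so this can be applied in turn for $\ell=R,R-1,\dots,0$.

For a path $(v_0,\dots,v_\ell)$ put $\psi(v_0,\dots,v_\ell)=h_{v_0v_\ell}/P^\ell_{v_0v_\ell}$. Let
\[
M(v)=\max\{|h_{uj}|:\ \dist(v,u)\le\ell+2,\ \dist(u,j)=\ell+2\}.
\]
Mass transport gives $\E M(o)^2\le C\|h\|^2_{>\ell}$. For a path $(v_0,\dots,v_{\ell+1})$, compare the $(v_0,v_{\ell+1})$ entries of $h(P)P$ and $Ph(P)$, which are equal. This shows that
\[
P^{\ell+1}_{v_0v_{\ell+1}}\{\psi(v_0,\dots,v_\ell)-\psi(v_1,\dots,v_{\ell+1})\}
\]
is a combination of at most $2\Delta$ entries of $h(P)$ at distance $\ell+2$. Their coefficients are bounded by one, and their rows lie within distance one of $v_0$. So sliding a path one step changes $\psi$ by at most $CM(v)$, for any $v$ within distance $\ell+1$ of $v_0$.

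Take two paths of length $\ell$ that start at $v$. Since $d_v\ge3$, some path of length $\ell$ ends at $v$ through an edge used by neither. It slides to each of the two paths in $\ell$ steps, so their values of $\psi$ differ by at most $CM(v)$. Let $g(v)$ be the average of $\psi$ over paths starting at $v$. For neighbors $v$ and $v'$, some path starting at $v$ slides in one step to a path starting at $v'$. It follows that $|g(v)-g(v')|\le CM(v)$.

The function $g$ is local. Define it on $G_n$ by the same rule where the relevant neighborhood is a tree, and as zero elsewhere. Dividing \eqref{eq:poincare} by $n$ and passing to the limit gives
\[
\operatorname{Var}g(o)\le C_0\,\E\sum_{v\sim o}\{g(o)-g(v)\}^2\le C\|h\|_{>\ell}^2 .
\]
Take $\beta=\E g(o)$. Since $\sum_j(P^\ell_{oj})^2\le1$,
\[
\|h-\beta x^\ell\|_{=\ell}^2\le2\operatorname{Var}g(o)+C\,\E M(o)^2\le C\|h\|_{>\ell}^2 .\qedhere
\]
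\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
The seminorm $\|\cdot\|_{>R}$ is a norm on the span of $x^{R+1},\dots,x^T$. Hence $L$ exists for large $n$, its coefficients converge, and the $\gamma_i$ are uniformly bounded. Polynomials of degree at most $R$ have no far entries, so the equation defining $L$ holds for every $h$ of degree at most $T$.

(i) In arm $z$, we can write the outcome function as
\[
y(i,W)=g_i^z(W)+\sum_jf^{\far}_{ij}Z_iZ_j,\qquad f=(2z-1)h_z/2,
\]
where $g_i^z$ depends only on treatments in $\mathcal N_R(i)$. Given $W_i=z$, the far terms of $y$ and of $\gamma_i$ have mean zero and are independent of the near terms. The first term of $\gamma_i$ is the inverse probability weight for $W=z\mathbf 1$ on $\mathcal N_R(i)$. Thus
\[
\E[\gamma_i\,y(i,W)\mid W_i=z]=g_i^z(z\mathbf 1)+\sum_jL^{\far}_{ij}f^{\far}_{ij}.
\]
Averaging over $i$ and using the equation for $L$ gives
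\begin{equation}\label{eq:balance}
\E\Big[\frac2n\sum_{i:W_i=z}\gamma_i\,y(i,W)\Big]=\frac1n\sum_iy(i,z\mathbf 1).
\end{equation}
The same identity applies to $X_i(h)$ when $\deg h\le T$. So the linear functional
\[
\xi_z(h)=\frac2n\sum_{i:W_i=z}\gamma_iX_i(h)-h(1)
\]
has mean zero and is $O_{\mathbb P}(n^{-1/2})$ on each monomial. By the definition of the estimator,
\[
\tilde\tau_T=\frac2n\sum_iZ_i\gamma_iY_i-\xi_1(\hat h_1)+\xi_0(\hat h_0).
\]
The first term is $\tau_n+O_{\mathbb P}(n^{-1/2})$ by \eqref{eq:balance}. The coefficients of $\hat h_z$ are $O_{\mathbb P}(1)$, because the Gram matrix has a nonsingular limit. This proves (i).

(ii) With $y(i,W)=X_i(f_{W_i})$, the last display becomes
\[
\tilde\tau_T-\tau_n=\frac2n\sum_iZ_i\gamma_i\epsilon_i-\xi_1(\hat h_1-f_1)+\xi_0(\hat h_0-f_0).
\]
Since $\hat h_z\to f_z$, the last two terms are $o_{\mathbb P}(n^{-1/2})$. The two terms of $\gamma_i$ are orthogonal, so $n^{-1}\sum_i\gamma_i^2$ converges to
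\begin{equation}\label{eq:Vtilde}
\tilde V_T=\E\,2^{|\mathcal N_R(o)|-1}+\max_{R<\deg h\le T}\frac{\big(\E\sum_jh^{\far}_{oj}\big)^2}{\|h\|_{>R}^2}.
\end{equation}
The conditional central limit theorem gives (ii).

(iii) Given $h$, take $f$ from Lemma~\ref{lem:band} and put $g=h-f$. Then $g$ has degree at most $T$ and the same far entries as $h$. Hence
\[
\Big|\E\sum_jh^{\far}_{oj}\Big|=\Big|g(1)-\E\sum_{j\in\mathcal N_R(o)}g_{oj}\Big|
\le\big(\sqrt{V_T}+\Delta^{(R+1)/2}\big)\|g\|\le C\sqrt{V_T}\,\|h\|_{>R},
\]
where we used $V_T\ge1$. The first term of \eqref{eq:Vtilde} is bounded in terms of $R$ and $\Delta$ alone. Therefore $\tilde V_T\le CV_T$.
\end{proof}

\end{document}
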